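# Differentially Private Formation Control on Tori: Optimal Co-Design and the Price of Equal Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Co-design for private formation control selects a network's edge weights together with each agent's privacy parameter $\epsilon_i$. We ask whether identical agents in a symmetric network should receive identical privacy. For the protocol of Hawkins and Hale with all $\epsilon_i\le2$, we determine the least steady-state error, up to constant factors, on large $D$-dimensional tori whose side is a power of two. The result covers all convergence rates up to a constant fraction of the fastest feasible one. With $N$ agents, no process noise, and a sufficiently slow rate, a hierarchical backbone lowers the cost $\sum_i\epsilon_i^2$ of the best equal-privacy design by a factor of order $\log N$, $N^{1/3}$, $N^{1/2}/\log^3N$, and $N^{2/D}$ for $D=2$, $D=3$, $D=4$, and $D\ge5$. No agent becomes less private, the error stays within a constant factor, and these savings are optimal.

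## 1 Introduction

Agents that assemble a formation must broadcast their states, and they can protect those states by adding noise calibrated for differential privacy [3]. The damage done by this noise depends on who adds it and on how heavily their messages are weighted. Hawkins and Hale [1], building on [2], therefore proposed choosing edge weights and privacy parameters jointly. They bound the steady-state error using the algebraic connectivity, and they compute stationary points of a design problem built on that bound.

Unequal privacy is natural when agents differ in their needs or positions. This paper asks whether it is also useful when nothing distinguishes one agent from another. The bound in [1] indicates that it is not (Remark 2). We show that, for the exact error, the benefit can be polynomial in the size of the network.

Noisy consensus is well understood when the noise levels are given. Exact error formulas appear in [4, 5], convex weight design in [4, 6], and scaling laws for spatially invariant feedback on tori in [7], where the critical dimension for consensus is two. Agent-dependent privacy levels have been considered for initial states and for estimation [8, 9]. To our knowledge, the global optimum of the joint design problem has not been determined on these networks.

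Our construction borrows from transport networks with economies of scale [10, 11]. The closest precedent is Aldous's hierarchical lattice routing [12], in which the dominant cost moves from short to long links at a critical exponent. Sparse backbones have also been observed numerically when effective resistance is minimized under concave edge costs [13]. In those problems, the cost of an edge is a prescribed function of its own capacity. Here the cost of an agent depends on all of the weights, and the constraint is spectral.

Our contributions are the following:

- A formula, sharp up to constants, for the optimal co-design error on large tori whose side is a power of two. It accounts for process noise, the rate, the weight budget, and a cap on each privacy parameter (Theorem 3).
- The exact order of the privacy cost that can be saved on these tori, absent process noise, without making any agent less private (Corollary 1).
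- The optimal order of the error on all large graphs with uniform polynomial volume growth, for slow rates, a loose cap, and no process noise. The critical dimension is four (Theorem 4).

The main difficulty is a lower bound that holds for every weighting, however irregular. In dimension four, logarithmically many length scales contribute equally. We combine them in one test function built from the sublevel sets of the diagonal of the Laplacian's pseudoinverse.

Section 2 gives background and Section 3 states the problem. Section 4 proves lower bounds and Section 5 constructs matching designs. Section 6 works out examples and Section 7 concludes.

*Notation:* For $f\in\mathbb R^N$, both $\langle f\rangle$ and $\langle f_i\rangle$ denote the average of its entries. We write $\Pi=I-\frac1N\mathbf 1\mathbf 1^T$, and $\|\cdot\|$ is the Euclidean or spectral norm. The relations $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on the parameters $D,C_0,d,b,\delta$ defined below. The size parameter $n$ is always assumed to exceed such a constant.

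## 2 Background and Preliminaries

### 2.1 Graph Theory Background

The available links form a connected, simple, undirected graph $\mathcal G_0=(V,E)$ on $N$ nodes. Distances and closed balls $\mathcal B(x,r)$ refer to hop distance in $\mathcal G_0$.

**Assumption 1.** There are real numbers $D\ge1$, $C_0\ge1$, and $n$ such that $\operatorname{diam}\mathcal G_0\le C_0n$, $N\le C_0n^D$, and
$$C_0^{-1}r^D\le|\mathcal B(x,r)|\le C_0r^D\qquad\text{for all }x\in V,\ 1\le r\le n.$$

Assumption 1 is in force throughout. It gives $N\asymp n^D$ and a bounded number of neighbors per node. We fix $r_0\asymp n$ with $|\mathcal B(x,r_0)|\le N/2$ for all $x$. *The torus* means the nearest-neighbor graph on $\mathbb Z_n^D$ with $n$ a power of two. It satisfies Assumption 1 with $C_0$ depending only on $D$.

A weighting assigns $w_{ij}\ge0$ to each edge. Its adjacency matrix is $A$, with columns $a_i$. Its degrees are $d_i=\sum_jw_{ij}$, and its Laplacian is $L$, with eigenvalues $0=\lambda_1\le\dots\le\lambda_N$. We consider only weightings with $\lambda_2>0$. Put
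$$W(S)=\sum_{i\in S}d_i,\qquad \mathcal E(f)=f^TLf=\sum_{\{i,j\}\in E}w_{ij}(f_i-f_j)^2 .$$
The pseudoinverse $L^+$ satisfies
$$a^TL^+a=\max_{f\perp\mathbf 1}\big(2a^Tf-\mathcal E(f)\big)=\max_{f\text{ nonconstant}}\frac{(a^T\Pi f)^2}{\mathcal E(f)}.\tag{1}$$
If $f$ vanishes on at least half of the nodes, then $N\langle f\rangle^2\le\frac12\|f\|^2$, and hence
$$\|f\|^2\le2\mathcal E(f)/\lambda_2.\tag{2}$$

Our results involve two functions of $n$:
$$G_D=\begin{cases}n&D=1\\ \log n&D=2\\ 1&D\ge3,\end{cases}\qquad\qquad \Phi_D=\begin{cases}n^{4-D}&D<4\\ \log^3n&D=4\\ 1&D>4.\end{cases}$$
The first is classical: on the torus with unit weights, $L^+_{ii}\asymp G_D$ [7].

### 2.2 Differential Privacy Background

Two state trajectories of an agent are adjacent if their $\ell_2$ distance is at most $b>0$. A mechanism $M$ is $(\epsilon,\delta)$-differentially private if $\mathbb P[M(x)\in S]\le e^\epsilon\,\mathbb P[M(x')\in S]+\delta$ for all adjacent $x,x'$ and measurable $S$. Fix $\delta\in(0,\frac12)$, and let $K_\delta>0$ be the upper $\delta$-quantile of the standard normal distribution.

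**Lemma 1** (Gaussian mechanism [3])**.** *Releasing $\tilde x_i(k)=x_i(k)+v_i(k)$, with independent $v_i(k)\sim\mathcal N(0,\sigma_i^2I_d)$ and*
$$\sigma_i=\frac b{2\epsilon_i}\Big(K_\delta+\sqrt{K_\delta^2+2\epsilon_i}\Big),\tag{3}$$
*is $(\epsilon_i,\delta)$-differentially private.*

We use this calibration throughout. For $\epsilon_i\le2$ it gives $\sigma_i^2\asymp\epsilon_i^{-2}$.

## 3 Problem Formulation

### 3.1 Private Formation Control

Given feasible offsets $\Delta_{ij}\in\mathbb R^d$, agent $i$ runs
$$x_i(k+1)=x_i(k)+\gamma\sum_jw_{ij}\big(\tilde x_j(k)-x_i(k)-\Delta_{ij}\big)+\zeta_i(k),$$
where $\zeta_i(k)\sim\mathcal N(0,s^2I_d)$ is independent process noise and $s\ge0$. Only the products $\gamma w_{ij}$ matter, so we absorb $\gamma$ into the weights and their budget and set $\gamma=1$.

Let $\mathcal M=\Pi-L$. When $\|\mathcal M\|<1$, the steady-state mean-square formation error per agent is [1, Section 4.1]
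$$e_{ss}=\frac dN\operatorname{Tr}\sum_{k\ge0}\mathcal M^k\Pi\big(A\operatorname{diag}(\sigma_i^2)A+s^2I\big)\Pi\mathcal M^k.\tag{4}$$

**Remark 1.** As in the analysis of [1, Lemma 2], each agent uses its own exact state. Theorems 1 and 2 of [1] print the right side of (3) as the variance. We take it to be the standard deviation, as Lemma 1 requires.

### 3.2 Problem Statement

Fix a rate $\rho\in(0,1)$, a weight budget $B>0$, and privacy limits $0<\bar\epsilon\le\epsilon_{\max}\le2$. A design $(w,\{\epsilon_i\})$ is *feasible* if
$$\|\mathcal M\|\le1-\rho,\qquad\operatorname{Tr}L\le2B,\qquad\langle\epsilon_i^2\rangle\le\bar\epsilon^2,\qquad0<\epsilon_i\le\epsilon_{\max}\ \text{ for all }i.$$
These constraints describe the tradeoffs in the co-design problem of [1]. We use the exact error (4) in place of an upper bound.

Let $e^*(\bar\epsilon,\epsilon_{\max})$ be the infimum of $e_{ss}$ over feasible designs. Since $e_{ss}$ is nonincreasing in each $\epsilon_i$, the optimal error under a common privacy parameter $\epsilon$ is $e^{\rm eq}(\epsilon):=e^*(\epsilon,\epsilon)$. Write $\beta=\min\{1,B/N\}$.

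**Problem 1.** Do each of the following:

i. Bound from below the error of every feasible design.

ii. Construct designs that attain these bounds.

iii. Determine what is lost by requiring equal privacy.

## 4 Performance Limits (Solution to Problem 1.i)

### 4.1 The Contribution of Each Agent

Define
$$q_i=a_i^TL^+a_i,\qquad g_i=L^+_{ii},\qquad R=\langle g_i\rangle,\qquad H=\langle d_i\sqrt{g_i}\rangle .$$

**Lemma 2.** *If $\|\mathcal M\|<1$ and all $\epsilon_i\le2$, then $e_{ss}\gtrsim\langle q_i/\epsilon_i^2\rangle+s^2R$. If $\max_id_i\le\frac12$, then $\|\mathcal M\|=1-\lambda_2$ and the two sides have the same order.*

*Proof.* In (4), cyclicity of the trace produces the matrix $\sum_k\Pi\mathcal M^{2k}\Pi=(L(2I-L))^+$. It is at least $\frac12L^+$. If $\max_id_i\le\frac12$, then $\lambda_N\le1$, so it is also at most $L^+$ and $\|\mathcal M\|=1-\lambda_2$. Now use $\sigma_i^2\asymp\epsilon_i^{-2}$. ∎

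**Lemma 3.** *The following hold for every weighting.*

*(a) The functions $q_i$ and $g_i$ are convex in $w$ and homogeneous of degrees $1$ and $-1$, respectively. Moreover, $q_i$ is subadditive and $g_i$ is nonincreasing.*

*(b) $q_i\le d_i^2g_i$, while $\langle\sqrt{q_i}\rangle\gtrsim H$ and $\langle q_i\rangle\gtrsim\langle d_i^2g_i\rangle$.*

*(c) $g_x\ge r^2/\big(4W(\mathcal B(x,r))\big)$ for $0<r\le r_0$. Also $1/(4d_x)\le g_x\le1/\lambda_2$.*

*(d) $\operatorname{Tr}L=W(V)\gtrsim Nn^2\lambda_2$.*

*Proof.* See Appendix A.1. ∎

A feasible design has $\lambda_2\ge\rho$ and $d_i\le\lambda_N<2$. Part (d) then gives
$$\rho n^2\lesssim\langle d_i\rangle\le2\beta.\tag{5}$$
Thus no rate above order $\beta/n^2$ is feasible. By Cauchy–Schwarz, $\langle q_i/\epsilon_i^2\rangle\ge\langle\sqrt{q_i}\rangle^2/\bar\epsilon^2$, so every feasible design satisfies
$$e_{ss}\gtrsim H^2/\bar\epsilon^2+s^2R.\tag{6}$$

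### 4.2 Lower Bounds

**Theorem 1.** *Under Assumption 1, every weighting satisfies $H^2\gtrsim\lambda_2\Phi_D$.*

*Proof.* Lemma 3(c) with $r=r_0$ gives $g_i\gtrsim n^2/W(V)$. With Lemma 3(d), this yields
$$H^2\gtrsim n^2W(V)/N^2\gtrsim\lambda_2n^{4-D}.$$
Lemma 3(c) also gives $d_i\sqrt{g_i}\ge1/(4\sqrt{g_i})\ge\sqrt{\lambda_2}/4$. These settle $D<4$ and $D>4$. The case $D=4$ is proved in Appendix B. ∎

The next lemma supplies the remaining terms on the torus.

**Lemma 4.** *On the torus, every weighting satisfies:*

*(a) $R\gtrsim G_D/\langle d_i\rangle$ and $\langle q_i\rangle\gtrsim G_D\langle d_i\rangle$;*

*(b) $H^2\gtrsim G_D\langle d_i\rangle^2$, provided that all $w_{ij}\le2$;*

*(c) $H^2R\gtrsim G_D^2$.*

*Proof.* See Appendix A.2. ∎

## 5 Optimal Privacy and Network Co-Design

### 5.1 A Backbone Design (Solution to Problem 1.ii)

A heuristic explains why dimension four is critical. A path of length $r$ that serves $r^D$ agents needs weights of order $r^{D+1}$ to support $\lambda_2\asymp1$. Agents on such paths have $g_i\approx r^{-D}$ and form a fraction $r^{1-D}$ of the network. They therefore contribute about $r^{2-D/2}$ to $H$.

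We build such paths at every dyadic scale. On the torus we also widen them into tubes, which limits the largest weight and the largest $\epsilon_i$. There are two cases:

- **(A)** $\mathcal G_0$ satisfies Assumption 1. Set $\phi=n^{1-D}$, $\phi_k=2^{k(1-D)}$, and $\Gamma=\Gamma_k=0$.
- **(B)** $\mathcal G_0$ is the torus and $m\in[1,n]$ is a power of two. Set $\phi=m^{1-D}$, $\phi_k=\min\{2^k,m\}^{1-D}$, and $\Gamma=G_D$. Let $\Gamma_k=\Gamma$ if $2^k>m$, and $\Gamma_k=0$ otherwise.

Let $\mathcal E_S(f)$ be the unweighted sum of $(f_i-f_j)^2$ over edges with both ends in $S$.

**Lemma 5.** *In either case there are an integer $J$ with $2^J\asymp n$, node sets $S_0=V,S_1,\dots,S_{J-1}$ with $|S_k|\lesssim\phi_kN$, and linear maps $P_0=I,P_1,\dots,P_J$ with the following properties. For every $f$, the vector $P_Jf$ is constant, and for $0\le k<J$,*
$$\|P_kf-P_{k+1}f\|^2\lesssim4^k\phi_k^{-1}\mathcal E_{S_k}(f),\tag{7}$$
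$$\|P_kf-P_{k+1}f\|_\infty^2\lesssim2^{k(2-D)}\phi_k^{-1}\mathcal E_{S_k}(f).\tag{8}$$
*Moreover, for each $i\in S_k$ there is a node $y$ with*
$$|f_i-(P_{k+1}f)_y|^2\lesssim\big(2^{k(2-D)}\phi_k^{-1}+\Gamma_k\big)\mathcal E_{S_k}(f).\tag{9}$$

*Proof.* See Appendix A.3. ∎

In the next theorem, $\tau_i$ is agent $i$'s share of the privacy cost.

**Theorem 2.** *In either case there are a weighting $\hat w$ and numbers $\tau_i\ge1$ such that*
$$\lambda_2\ge1,\qquad\max_id_i\lesssim n^2/\phi,\qquad\operatorname{Tr}L\lesssim Nn^2,$$
$$\langle\tau_i\rangle\lesssim1,\qquad\max_i\tau_i\lesssim1/\phi,\qquad\langle q_i/\tau_i\rangle\lesssim\Phi_D+\Gamma\phi n^2 .$$

*Proof.* Let $\eta=\frac14\min\{1,|D-4|\}$ if $D\ne4$, and $\eta=\frac14$ if $D=4$. For $0\le k<J$, put
$$t_k=2^{\eta(k-J)}+\begin{cases}0&D<4\\ 1/J&D=4\\ 2^{-\eta k}&D>4,\end{cases}\qquad\qquad\omega_k=\frac{4^k}{t_k\phi_k}.$$
Then $\sum_kt_k\lesssim1$, $t_{k+1}\le2^{1/4}t_k$, and $\omega_{k+1}\ge2\omega_k$.

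For each $k$, add weight $\omega_k$ to every edge inside $S_k$, so that $\mathcal E=\sum_k\omega_k\mathcal E_{S_k}$. The *level* of agent $i$ is the largest $k$ with $i\in S_k$. An agent of level $k$ has $d_i\lesssim\omega_k$, and we give it $\tau_i=1+t_k/\phi_k$.

The bounds on $\max d_i$ and $\max\tau_i$ follow from $\phi_k\gtrsim\phi$. From $|S_k|\lesssim\phi_kN$ we get $\langle\tau_i\rangle\lesssim1+\sum_kt_k\lesssim1$ and $\operatorname{Tr}L\lesssim N\sum_k4^k/t_k\lesssim Nn^2$.

By (7) and Cauchy–Schwarz,
$$\|\Pi f\|^2\le\|f-P_Jf\|^2\lesssim\Big(\sum_k\sqrt{t_k\omega_k\mathcal E_{S_k}(f)}\Big)^2\lesssim\mathcal E(f).\tag{10}$$
Hence $\lambda_2\gtrsim1$.

Now let $i$ have level $k$, and let $\mathcal E(f)=1$. Pass from $f_i$ to $(P_{k+1}f)_y$ using (9), then to the constant $P_Jf$ using (8), and then to $\langle f\rangle$ using (10). This gives
$$|f_i-\langle f\rangle|\lesssim\sqrt{\Gamma_k/\omega_k}+\sum_{j=k}^{J-1}\sqrt{t_j2^{-jD}}+N^{-1/2}.$$
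The terms of the sum decay geometrically, and $1/N\lesssim2^{-JD}\le t_k2^{-kD}$. So (1) gives $g_i\lesssim\Gamma_k/\omega_k+t_k2^{-kD}$. Since $q_i\le d_i^2g_i$,
$$\langle q_i/\tau_i\rangle\lesssim\sum_k\frac{\phi_k^2}{t_k}\big(\omega_k^2t_k2^{-kD}+\Gamma_k\omega_k\big)=\sum_k\frac{2^{k(4-D)}}{t_k^2}+\sum_k\frac{\Gamma_k\phi_k4^k}{t_k^2}.$$

For $D\ne4$ we have $2\eta<|D-4|$, so the first sum on the right is bounded by a geometric series of order $\Phi_D$. For $D=4$ it is at most $J^3$. The second sum is $\lesssim\Gamma\phi n^2$, because $\phi_k=\phi$ whenever $\Gamma_k\ne0$. Finally, multiply the weights by a constant to obtain $\lambda_2\ge1$. ∎

### 5.2 The Price of Equal Privacy (Solution to Problem 1.iii)

We can now state the main result. By (5), its hypothesis covers all rates up to a constant fraction of the fastest feasible one.

**Theorem 3.** *There is a constant $c\in(0,1)$, depending only on $D$, such that the following holds on the torus for all large $n$. If $\rho n^2\le c\beta$, $s\ge0$, and $0<\bar\epsilon\le\epsilon_{\max}\le2$, then*
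$$e^*(\bar\epsilon,\epsilon_{\max})\ \asymp\ \frac{\rho\,\Phi_D}{\bar\epsilon^2}+G_D\left(\frac{\rho^2n^4}{\bar\epsilon^2}+\frac{\rho n^2}{\epsilon_{\max}^2}+\frac s{\bar\epsilon}+\frac{s^2}\beta\right).\tag{11}$$
*In particular, for $0<\epsilon\le2$,*
$$e^{\rm eq}(\epsilon)\asymp G_D\left(\frac{\rho n^2}{\epsilon^2}+\frac s\epsilon+\frac{s^2}\beta\right).\tag{12}$$

*Proof.* For the lower bound, it suffices to obtain each of the five terms separately.

1. The first follows from (6) and Theorem 1.
2. The second follows from (6), Lemma 4(b), and (5).
3. The third follows from $e_{ss}\gtrsim\langle q_i\rangle/\epsilon_{\max}^2$, Lemma 4(a), and (5).
4. The right side of (6) is at least $2sH\sqrt R/\bar\epsilon$, so Lemma 4(c) gives the fourth.
5. The fifth follows from (6), Lemma 4(a), and (5).

For the upper bound, let
$$\phi_*=\max\{\rho n^2/c,\ \bar\epsilon^2/\epsilon_{\max}^2\}\le1.$$
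Take the largest power of two $m\in[1,n]$ with $m^{1-D}\ge\phi_*$, and apply Theorem 2 in case (B). Then $\phi_*\le\phi\lesssim\phi_*+n^{1-D}$. Set
$$u=c\min\{\beta,s\bar\epsilon\},\qquad w_{ij}=\rho\hat w_{ij}+u\ \text{ on every edge},\qquad\epsilon_i^2=c\,\bar\epsilon^2\tau_i.$$
We have $\lambda_2\ge\rho$. With implied constants depending only on $D$,
$$d_i\lesssim c,\qquad\operatorname{Tr}L\lesssim cB,\qquad\langle\epsilon_i^2\rangle\lesssim c\bar\epsilon^2,\qquad\epsilon_i^2\lesssim c\epsilon_{\max}^2.$$
Fix $c$ small enough that $\max_id_i\le\frac12$ and the design is feasible.

Comparison with the uniform weighting $u$, using Lemma 3(a) and (b), gives $q_i(w)\lesssim\rho q_i(\hat w)+uG_D$. If $s>0$, it also gives $R\lesssim G_D/u$. Lemma 2 therefore yields
$$e_{ss}\lesssim\frac{\rho\Phi_D+\rho G_D\phi n^2+uG_D}{\bar\epsilon^2}+\frac{s^2G_D}u,$$
where the last term is omitted if $s=0$. Substituting for $\phi$ and $u$, and using $G_Dn^{3-D}\lesssim\Phi_D$, gives (11). Then (12) follows from $\Phi_D\lesssim n^2G_D$ and $\rho n^2\le1$. ∎

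Dividing (11) by (12) answers our question.

**Corollary 1.** *In the setting of Theorem 3, let $s=0$ and $0<\bar\epsilon\le\epsilon\le2$. Then*
$$\frac{e^*(\bar\epsilon,\epsilon)}{e^{\rm eq}(\epsilon)}\asymp1+\frac{\epsilon^2}{\kappa\bar\epsilon^2},\qquad\text{where }\ \kappa=\min\left\{\frac{n^2G_D}{\Phi_D},\ \frac1{\rho n^2}\right\}.$$

In words, start from the best design in which every agent has parameter $\epsilon$. Under the same rate and budget constraints, the cost $\sum_i\epsilon_i^2$ can be divided by $\kappa$ while every $\epsilon_i$ stays at most $\epsilon$ and the error grows by at most a constant factor. No saving of larger order is possible.

The function $\Phi_D$ does not depend on lattice structure.

**Theorem 4.** *Under Assumption 1 there is a constant $c>0$ such that the following holds for all large $n$. Suppose that $s=0$, $\rho\le c\min\{n^{-D-1},\beta n^{-2}\}$, $\epsilon_{\max}\le2$, and $\bar\epsilon^2\le n^{1-D}\epsilon_{\max}^2$. Then*
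$$e^*(\bar\epsilon,\epsilon_{\max})\asymp\frac{\rho\Phi_D}{\bar\epsilon^2},\qquad e^{\rm eq}(\bar\epsilon)\gtrsim\frac{\rho n^2}{\bar\epsilon^2}.$$
*In this regime, equal privacy is polynomially suboptimal for every real $D>2$.*

*Proof.* The lower bound on $e^*$ follows from (6) and Theorem 1. For the upper bound, use Theorem 2 in case (A) with $w=\rho\hat w$ and $\epsilon_i^2=c\bar\epsilon^2\tau_i$. For small $c$ this design is feasible and has $\max_id_i\le\frac12$, so Lemma 2 applies. Finally, Lemma 3(b)–(d) gives $\langle q_i\rangle\gtrsim\langle d_i^2g_i\rangle\gtrsim\langle d_i\rangle\gtrsim\rho n^2$, which bounds $e^{\rm eq}$. ∎

**Remark 2.** The relaxation in [1, Problem 3] cannot detect this saving. Its error constraint involves $\sum_i\|\Pi a_i\|^2\sigma_i^p$, with $p=1$ as printed or $p=2$ as in Remark 1. Writing $z=\sqrt{K_\delta^2+2\epsilon_i}$, the derivative of $\sigma_i^{-2}$ with respect to $\epsilon_i^2$ is $2/(b^2z(z+K_\delta))$, which is decreasing. Hence $\sigma_i^{-p}$ is concave in $\epsilon_i^2$, and each summand is jointly convex in $(w,\epsilon_i^2)$. The rest of that problem is convex in these variables and its auxiliary variable. For identical agents on the torus, averaging over automorphisms therefore turns any feasible point into one with equal weights, equal privacy, and the same objective value.

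## 6 Examples

These examples evaluate the formulas above. They are asymptotic, and we have not estimated the network size at which the backbone first outperforms equal privacy.

*Example 1: (Trading off speed and privacy)* Let $s=0$ on the torus. At rates of order $n^{-2}$, Corollary 1 gives $\kappa\asymp1$, so equal privacy is optimal up to a constant. As the required rate falls, the saving grows in inverse proportion until it reaches the value below.

| $D$ | Largest saving $\kappa$ (order) | Reached when $\rho\lesssim$ |
|---|---|---|
| $1$ | $1$ | $n^{-2}$ |
| $2$ | $\log N$ | $n^{-2}/\log n$ |
| $3$ | $N^{1/3}$ | $n^{-3}$ |
| $4$ | $N^{1/2}/\log^3N$ | $n^{-4}\log^3n$ |
| $\ge5$ | $N^{2/D}$ | $n^{-4}$ |

The simulations in [1] use the stepsize $\gamma=1/(2N)$. With that stepsize and a budget of order at most $N$ before rescaling, we have $\beta\lesssim1/N$. The largest saving is then available at every rate covered by Theorem 3. △

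*Example 2: (Bounded error with process noise)* On the torus with $D=3$, take $B=N$, $\rho=1/N$, $\epsilon_{\max}=1$, and $s=\bar\epsilon=N^{-1/3}$. Then (11) gives $e^*\asymp1$. At the same total privacy cost, (12) gives $e^{\rm eq}\asymp N^{1/3}$. △

## 7 Conclusions

We determined the optimal order of the exact co-design error on large tori whose side is a power of two. When the required rate is slow and process noise is absent, identical agents in two or more dimensions benefit from unequal privacy. A backbone carries the long-range coordination, and most other agents become much more private. Our lower bounds concern the protocol of [1] with the cost $\sum_i\epsilon_i^2$. Other privacy costs, and schemes that rotate backbone membership over time, are left for future work.

## Appendix A: Proofs of Supporting Lemmas

We use one elementary inequality twice. Let $z_a>0$ and $z_a^*=\sum_{a'\in\mathcal N(a)}z_{a'}$, where $a\in\mathcal N(a)$ and each index lies in at most $M$ of the sets $\mathcal N(a)$. For $0<p\le1$,
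$$\sum_a(z_a^2/z_a^*)^p\ge M^{-2}\sum_a(z_a^*)^p\ge M^{-2}\sum_az_a^p.\tag{13}$$
Indeed, $\sum(z_a^*)^p\le M\sum z_a^p$, and Cauchy–Schwarz gives $(\sum z_a^p)^2\le\sum(z_a^2/z_a^*)^p\sum(z_a^*)^p$.

### A.1 Proof of Lemma 3

(a) By (1), $q_i$ is a maximum of linear functions of $w$, and $g_i$ is a maximum of nonincreasing affine functions of $w$. Homogeneity is immediate.

(b) Let $\mathbf 1_i$ be the $i$th basis vector. From $a_i=d_i\mathbf 1_i-L\mathbf 1_i$ and $LL^+=\Pi$, we get
$$q_i=d_i^2g_i-(1-2/N)d_i.$$
Thus $q_i\le d_i^2g_i\le q_i+d_i$. Testing (1) with the indicator of $\mathcal B(i,1)$ gives $q_i\ge d_i^2/(4W(\mathcal B(i,1)))$. By (13), $\sum q_i^p\gtrsim\sum d_i^p$ for $p\in\{\frac12,1\}$. Hence $\sum(d_i^2g_i)^p\lesssim\sum q_i^p$.

(c) Let $f=(r-\operatorname{dist}(x,\cdot))_+$. Then $f_x-\langle f\rangle\ge r/2$ and $\mathcal E(f)\le W(\mathcal B(x,r))$, so (1) gives the first claim. Letting $r\uparrow1$ gives $g_x\ge1/(4d_x)$. Also $g_x\le\|L^+\|=1/\lambda_2$.

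(d) With $r=r_0$, the same $f$ has $\|f\|^2\gtrsim Nn^2$ and $\mathcal E(f)\le W(V)$. Apply (2). ∎

### A.2 Proof of Lemma 4

(a) We use the standard symmetrization argument (see, e.g., [6]). Both $R$ and $\langle q_i\rangle$ are convex and invariant under automorphisms. The torus is edge-transitive, so averaging $w$ over its automorphisms gives the uniform weight $u=\langle d_i\rangle/(2D)$. At that weighting $g_i\asymp G_D/u$, and $\langle q_i\rangle\gtrsim uG_D$ by Lemma 3(b).

(b) Monotonicity gives $g_i\gtrsim G_D$ for every $i$.

(c) For $D=1$, combine Theorem 1 with $R\ge1/(N\lambda_2)$. For $D\ge3$, Lemma 3(c) and Jensen's inequality give $4H\ge\langle g_i^{-1/2}\rangle\ge R^{-1/2}$.

For $D=2$, we begin with a Nash-Williams type estimate [14]. Let $\ell=\lfloor\log_2r_0\rfloor$. For $0\le k<\ell$, partition the torus into dyadic squares $Q$ of side $2^{k+1}$. Let $Q^*$ be the union of $Q$ and its at most eight neighbors, and put $\nu_k(x)=4^{-k}W(Q^*)$ for $x\in Q$.

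Fix $x$ and let
$$f^{(k)}=\min\{1,(2-2^{-k}\operatorname{dist}(x,\cdot))_+\}.$$
Then $\mathcal E(f^{(k)})\le\nu_k(x)$, and different $f^{(k)}$ vary on disjoint sets of edges. Testing (1) with $\sum_kf^{(k)}/\nu_k(x)$ gives
$$g_x\ge\frac14\sum_k\frac1{\nu_k(x)},\qquad\text{and hence}\qquad\sqrt{g_x}\ge\frac1{2\sqrt\ell}\sum_k\nu_k(x)^{-1/2}.$$
For each $k$, (13) with $p=\frac12$ gives
$$\sum_xd_x\nu_k(x)^{-1/2}=2^k\sum_Q\frac{W(Q)}{\sqrt{W(Q^*)}}\gtrsim2^k\sum_Q\sqrt{W(Q^*)}=\frac14\sum_x\sqrt{\nu_k(x)}.$$
Let $\operatorname{Av}$ denote the average over both $k$ and $x$. We have shown that $H\gtrsim\sqrt\ell\operatorname{Av}\sqrt\nu$ and $R\gtrsim\ell\operatorname{Av}(1/\nu)$. Jensen's inequality gives $(\operatorname{Av}\sqrt\nu)^2\operatorname{Av}(1/\nu)\ge1$, so $H^2R\gtrsim\ell^2$. ∎

### A.3 Proof of Lemma 5

*Case (A).* Let $J$ be the least integer with $2^J>C_0n$. Set $X_0=V$, and let $X_{k+1}$ be a maximal subset of $X_k$ with pairwise distances at least $2^{k+1}$. Then $X_J$ is a single node.

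Join each node of $X_k$ by a shortest path to a nearest node of $X_{k+1}$, called its parent. These paths have length less than $2^{k+1}$, possibly zero. Let $S_k$ be the set of their nodes. Let $(P_kf)_x$ be the value of $f$ at the ancestor of $x$ in $X_k$.

The balls of radius $2^k/3$ about the nodes of $X_k$ are disjoint, and each contains $\gtrsim2^{kD}$ nodes. Hence $|X_k|\lesssim2^{-kD}N$ and $|S_k|\lesssim\phi_kN$. The same packing shows that each edge lies on $O(1)$ of the paths from $X_k$. Each node of $X_k$ has $O(2^{kD})$ descendants in $V$, since they lie within distance $2^{k+1}$ of it.

Between two nodes of one path, the squared change in $f$ is at most $2^{k+1}$ times the sum of the squared increments along that path. Since $2^{k(2-D)}\phi_k^{-1}=2^k$, this proves (8). It also proves (9), with $y$ the start of a path through $i$. Summing over descendants proves (7).

*Case (B).* Let $n=2^J$, use coordinates in $\{0,\dots,n-1\}$, and put $h_k=\max\{1,2^k/m\}$. The *hub* of a dyadic cube of side $2^k$ is the subcube of side $h_k$ at its lowest corner. On each such dyadic cube, let $P_kf$ equal the mean of $f$ over the hub. Define
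$$S_k=\{x:\ x_j\bmod2^k<h_{k+1}\text{ for at least }D-1\text{ indices }j\}.$$
Since $\phi_k=(h_k/2^k)^{D-1}$ and $h_{k+1}\le2h_k$, we have $|S_k|\lesssim\phi_kN$.

Fix $k$ and write $h=h_k$. Call the dyadic cubes of side $h$ *cells*, and let $f_C$ be the mean of $f$ on a cell $C$. Suppose that $C$ and $C'$ share a face. Join corresponding points by straight paths of length $h$, so that each edge is used at most $h$ times. Cauchy–Schwarz gives
$$|f_C-f_{C'}|^2\le h^{2-D}\mathcal E_{C\cup C'}(f).$$

Let $Q$ be a dyadic cube of side $2^{k+1}$. The set $S_k\cap Q$ is a union of cells, and it contains the hubs of $Q$ and of its children. Each of these cells can be moved to the lowest corner of $Q$ within $S_k\cap Q$. To do so, first decrease its exceptional coordinate, if it has one, and then decrease the others one at a time. This chain has $O(2^k/h)$ distinct cells, so any two cells of $S_k\cap Q$ satisfy
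$$|f_C-f_{C'}|^2\lesssim2^kh^{1-D}\mathcal E_{S_k\cap Q}(f)=2^{k(2-D)}\phi_k^{-1}\mathcal E_{S_k\cap Q}(f).$$
By averaging, $f_{C'}$ may be replaced by the mean over the hub of $Q$. This gives (8), and summing over all nodes gives (7).

For (9), take $y=i$. It remains to compare $f_i$ with the mean on its cell $C$, and these coincide when $2^k\le m$. Otherwise, the grid Laplacian on $C$ has orthonormal cosine eigenvectors indexed by $\xi\in\{0,\dots,h-1\}^D$. Their entries are at most $(2/h)^{D/2}$ in absolute value, and their eigenvalues are $\sum_j4\sin^2(\pi\xi_j/2h)\ge4\|\xi\|^2/h^2$. Therefore
$$|f_i-f_C|^2\lesssim h^{2-D}\sum_{\xi\ne0}\|\xi\|^{-2}\,\mathcal E_C(f)\lesssim G_D\,\mathcal E_C(f).\qquad∎$$

## Appendix B: Proof of Theorem 1 for $D=4$

Both $H^2$ and $\lambda_2$ are homogeneous of degree one, so assume $\lambda_2=1$. Let $\ell=\log_2n$. We may assume $H\le\ell^{3/2}$, since otherwise there is nothing to prove.

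Let $\mathcal K$ be the set of integers in $[\ell/4,\ell/2]$. For $k\in\mathcal K$, define
$$\theta_k=16^{-k},\qquad U_k=\{i:g_i\le\theta_k\},$$
$$\psi_k(g)=\sqrt g\,\min\{g/\theta_k,\ \theta_k/g\}^{1/4},\qquad\alpha_k=1+\langle d_i\psi_k(g_i)\rangle.$$
Thus $\alpha_k$ measures the part of $H$ due to agents with $g_i$ near $\theta_k$. Each $\psi_k$ is increasing, with $\psi_k(g)\le\sqrt g$ and $\sum_k\psi_k(g)\le4\sqrt g$. Hence
$$1\le\alpha_k\le2\ell^{3/2},\qquad\sum_{k\in\mathcal K}\alpha_k\le|\mathcal K|+4H.\tag{14}$$

**Step 1: Each node of $U_k$ forces a cost nearby.** We claim that, for $x\in U_k$ and $0<r\le r_0$,
$$\sum_{i\in\mathcal B(x,r)}d_i\psi_k(g_i)\ge2^{-10}\,4^kr^2.\tag{15}$$

We locate an approximate local minimum of $g$, in the spirit of Ekeland's variational principle. For $j\ge0$, let $\mu_j$ be the minimum of $g$ on $\mathcal B(x,r(1-2^{-j}))$. Since $\min_ig_i>0$, there is a first $j$ with $\mu_{j+1}\ge\mu_j/256$. For this $j$, we have $\mu_j\le256^{-j}\theta_k$.

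Let $y$ attain $\mu_j$. On the ball $\mathcal B(y,r2^{-j-1})\subseteq\mathcal B(x,r(1-2^{-j-1}))$ we have $g_i\ge\mu_j/256$, and therefore
$$\psi_k(g_i)\ge\psi_k(\mu_j/256)=\mu_j^{3/4}\theta_k^{-1/4}/64.$$
By Lemma 3(c), the degrees in this ball sum to at least $r^24^{-j}/(16\mu_j)$. Multiplying these bounds and using $\mu_j^{-1/4}\ge4^j\theta_k^{-1/4}$ proves (15).

**Step 2: Most nodes are far from $U_k$.** Let $r_k=c_12^k\alpha_k^{-1/2}$, where the constant $c_1>0$ is fixed below. By (14), $1\le r_k\le r_0$ for large $n$.

Choose a maximal subset of $U_k$ with pairwise distances greater than $2r_k$. By (15), it has at most $2^{10}N\alpha_k/(4^kr_k^2)$ elements. The balls of radius $3r_k$ about them cover all nodes within distance $r_k$ of $U_k$. The number of such nodes is thus at most
$$C_0(3r_k)^4\cdot\frac{2^{10}N\alpha_k}{4^kr_k^2}=81\cdot2^{10}C_0c_1^2N.$$
Fix a node $x_0$ and let $Z=\mathcal B(x_0,r_0/2)$, so that $|Z|\gtrsim N$. Choose $c_1$ so that the last display is at most $|Z|/2$.

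**Step 3: Combining the scales.** Define
$$f^{(k)}=\min\{1,\operatorname{dist}(\cdot,U_k)/r_k\},\qquad F=\sum_{k\in\mathcal K}\alpha_k^{-2}f^{(k)},\qquad T=\sum_{k\in\mathcal K}\alpha_k^{-2},$$
with $f^{(k)}\equiv1$ if $U_k$ is empty. Then $0\le F\le T$. By Step 2, the mean of $F$ on $Z$ is at least $T/2$.

Consider an edge $\{i,j\}$ with $g_i\ge g_j$. If $g_i\le\theta_k$, then $f^{(k)}$ vanishes at both ends. Over the remaining $k$, the numbers $(\theta_k/g_i)^{1/4}$ sum to at most $2$, and $(g_i/\theta_k)^{1/4}=4^k\psi_k(g_i)$. Cauchy–Schwarz gives
$$(F_i-F_j)^2\le2\sum_{k:\,\theta_k<g_i}\frac{\alpha_k^{-4}}{r_k^2}\Big(\frac{g_i}{\theta_k}\Big)^{1/4}\le\frac2{c_1^2}\sum_{k\in\mathcal K}\alpha_k^{-3}\psi_k(g_i).$$
Multiplying by $w_{ij}$ and summing over edges yields $\mathcal E(F)\le2c_1^{-2}NT$.

**Step 4: Applying the spectral gap.** Let $\chi=(1-\operatorname{dist}(x_0,\cdot)/r_0)_+$. The product $\chi F$ vanishes on at least half of the nodes, and $\|\chi F\|^2\ge|Z|T^2/16$.

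If $F_i\ne0$, then $\sqrt{g_i}>4^{-\max\mathcal K}\ge1/n$. So $W(\operatorname{supp}F)\le NnH$, and
$$\mathcal E(\chi F)\le2\mathcal E(F)+2T^2r_0^{-2}W(\operatorname{supp}F)\lesssim NT+NT^2\ell^{3/2}/n.$$
Now (2) gives $T^2\lesssim T+T^2\ell^{3/2}/n$. Hence $T\lesssim1$ for large $n$.

By Hölder's inequality, $|\mathcal K|\le(\sum_k\alpha_k)^{2/3}T^{1/3}$, so $\sum_k\alpha_k\gtrsim\ell^{3/2}$. Together with (14), this gives $H\gtrsim\ell^{3/2}$ for large $n$. ∎
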